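# Counting the Sparse ARX Models That Fit a Record from Rest

Claude

*Autonomous unpublished manuscript*

***Abstract*— An over-parameterized ARX structure can reproduce the same data in many ways, because its two polynomials may share a factor. This paper asks how many of these models are sparse. It is shown that a single-input single-output record of length $N$ that starts from rest is fitted exactly by fewer than $(3+2\sqrt2)^\tau$ irredundant models with $\tau\ge1$ nonzero parameters. The bound depends neither on the model orders nor on $N$, and it needs no excitation, stability or coherence condition. These models, which include all $\ell_0$ minimizers with $\tau$ terms, can be listed deterministically in $O(\tau^2(3+2\sqrt2)^\tau N)$ arithmetic operations. Some records have a Catalan number of sparsest models, so the best base lies between $4$ and $5.83$. Its exact value is left open. Corresponding bounds follow for rational transfer functions and for minimal codewords of convolutional codes of fixed length.**

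***Index Terms*— Compressive System Identification; ARX Models; Sparse Realization; Correlation Inequalities.**

## I. Introduction

Selecting the structure of an *Auto Regressive with eXogenous input* (ARX) model amounts to selecting a few lags from many candidates. Tóth, Sanandaji, Poolla and Vincent [1] formulate this as the search for a sparse solution of a regression $Y=\Psi\theta$. Since $\ell_0$ minimization is NP-hard for general matrices [2], they relax it to an $\ell_1$ problem and study it through the recovery condition of Tropp [3].

They also observe that, without noise, an over-parameterized ARX structure is not identifiable. If the polynomials $(A,B)$ fit the data, then so does $(CA,CB)$ for every $C$ with constant term one. This is usually regarded as a nuisance, but it makes the exact models an object of study. A common factor can remove terms as well as create them, so the coprime model need not be the sparsest, and the sparsest need not be unique.

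How many essentially different $\tau$-term models can explain one experiment? For a general regression with $n$ columns, the number can be $\binom n\tau$. One might expect similar growth here, since raising the orders admits ever more common factors. We show that there is no such growth when the experiment starts from rest. The contributions are:

1) A bound on the number of irredundant exact models that depends only on $\tau$ and on the number of signals.
2) An algorithm that lists these models, with a cost that is linear in the record length and independent of the orders.
3) Lower bounds showing that exponential dependence on $\tau$ is unavoidable.

The results concern exact fits, possibly with a few corrupted equations. Noise that affects every equation is not treated.

Sec. II introduces the setting and Sec. III states the results. They are related to earlier work in Sec. IV and illustrated in Sec. V. The proofs are collected in the Appendix.

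## II. Exact models of a data record

Let $q^{-1}$ be the backward shift. The noise-free ARX equations are

$$A(q^{-1})y(k)=B(q^{-1})u(k),\qquad 1\le k\le N, \tag{1}$$

with $A=1+\sum_{j=1}^{n_a}a_jq^{-j}$ and $B=\sum_{j=0}^{n_b}b_jq^{-j}$. The record *starts from rest* if $u(k)=y(k)=0$ for $k\le0$. Step and impulse tests are of this kind. So is any record whose missing past samples are replaced by zeros in $\Psi$.

It costs nothing to be more general. Let $\mathbb K$ be a field, let $m\ge2$, and write $\mathbb I_m=\{1,\dots,m\}$. Consider signals $f_1,\dots,f_m:\mathbb Z\to\mathbb K^d$ that vanish for $k\le0$. A *term* is a pair $c=(i,j)\in\mathbb I_m\times\mathbb Z$. Its *lag* is $j$ and its signal is $\psi_c=q^{-j}f_i$.

Fix a horizon $N\in\mathbb N\cup\{\infty\}$ and a set $\mathcal R$ of admissible terms, which have nonnegative lags and exclude $(1,0)$. An *exact model* is a finitely supported $\theta\in\mathbb K^{\mathcal R}$ with

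$$f_1(k)=\sum_{c\in\mathcal R}\theta_c\psi_c(k)\qquad\text{for all }k\le N. \tag{2}$$

Up to signs, (1) is the case $m=2$, $d=1$, $f_1=y$, $f_2=u$. Larger $m$ covers one output equation of a multivariable model, and larger $d$ covers $d$ experiments.

We assume that $f_1$ does not vanish on the whole record. We also assume that no $f_i$ is identically zero. For finite $N$ this is no restriction: samples after time $N$ do not enter (2), so we take $f_i(N+1)\neq0$ and $f_i(k)=0$ for $k>N+1$.

An exact model is *irredundant* if no exact model has a strictly smaller support, in the sense of inclusion. Every $\ell_0$ minimizer is irredundant. Some such notion is necessary for counting, since the factors $1+\alpha q^{-j}$ produce infinitely many models with a bounded number of terms.

A finite set of terms is *dependent* if a nontrivial combination of its signals vanishes for all $k\le N$. A minimal dependent set is a *circuit*.

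*Lemma 1 (Circuits):* The map $\theta\mapsto\mathrm{Sup}(\theta)\cup\{(1,0)\}$ is a bijection from the irredundant models onto the circuits that contain $(1,0)$ and otherwise lie in $\mathcal R$.

## III. The number of sparse models

### A. An order-free bound

Define

$$\beta=\sqrt{1-1/m},\qquad \gamma_m=\frac{1+\beta}{1-\beta}=\big(\sqrt m+\sqrt{m-1}\big)^2. \tag{3}$$

Thus $\gamma_2=3+2\sqrt2<5.83$, and $\gamma_m<4m-2$ in general.

*Theorem 1 (Counting):* In the setting of Sec. II,

$$\sum_{\theta\ \text{irredundant}}\gamma_m^{-\|\theta\|_{\ell_0}}\le\sqrt{1-1/m}. \tag{4}$$

In particular, fewer than $\gamma_m^\tau$ irredundant models have $\tau$ nonzero parameters, whatever the data, $\mathcal R$, $N$ and $d$.

The proof tracks when linear combinations of signals first become nonzero. Call a pair (time, component) in $\mathbb Z\times\mathbb I_d$ a *slot*, and order the slots lexicographically. The *onset* of a nonzero signal that vanishes in the far past is its first nonzero slot. For a set $S$ of terms, let

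$$V(S)=\{\text{onsets of nonzero finite combinations of the }\psi_c,\ c\in S\}. \tag{5}$$

The map $V$ is monotone and commutes with time shifts. For finite $S$, reduction to echelon form gives

$$|V(S)|=\dim\operatorname{span}\{\psi_c:c\in S\}\le|S|. \tag{6}$$

Define *clusters* recursively. A single term is a cluster. If $S_1$ and $S_2$ are disjoint clusters and $V(S_1)\cap V(S_2)\ne\emptyset$, then $S_1\cup S_2$ is a cluster.

*Lemma 2 (Clusters):*

(a) Every circuit is a cluster.

(b) For every term $c$, the clusters $S$ containing $c$ satisfy $\sum_S\gamma_m^{-(|S|-1)}\le1+\beta$.

Part (b) is the main step. Select every term independently with probability $p<1/m$. Each selected term creates at most one onset, and time invariance spreads the onsets evenly, so each slot is an onset with probability at most $mp$. A correlation inequality then shows that any given cluster has a substantial chance of being selected and isolated from all other selected terms. These events are disjoint for distinct clusters through $c$, so there cannot be many clusters.

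### B. Listing the models

Suppose that the signals vanish after time $L$. For a finite record, $L=N+1$. Let $\mathcal L_s$ be the list of clusters with $s$ terms and smallest lag zero, each stored with its set $V$. Starting from $\mathcal L_1=\{\{(i,0)\}:i\in\mathbb I_m\}$, perform the following steps for $s=2,\dots,\tau+1$.

1) For all $s_1+s_2=s$, take $S_1\in\mathcal L_{s_1}$, $S_2\in\mathcal L_{s_2}$, and slots $v_1\in V(S_1)$, $v_2\in V(S_2)$ with the same component. Shift $S_2$ so that $v_2$ falls on $v_1$. If the two sets of terms are disjoint, keep their union.
2) Shift each union to smallest lag zero, remove duplicates, and compute its set $V$. This gives $\mathcal L_s$.
3) Output the members of $\mathcal L_s$ that are circuits of the kind described in Lemma 1, with their coefficients.

*Theorem 2 (Listing):* For fixed $m$, this procedure lists all irredundant models with at most $\tau$ nonzero parameters in

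$$O\big(\tau^2\gamma_m^\tau(dL+\tau)\big) \tag{7}$$

operations. Here field operations, operations on lags and membership tests for $\mathcal R$ have unit cost.

In (1), an irredundant model has at most $N$ parameters, so (7) becomes $O(\tau^2\gamma_2^\tau N)$. If an exact model exists, stopping at the first $s$ that produces output solves the $\ell_0$ problem, without prior knowledge of the sparsity.

### C. Lower bounds

Let $C_\tau=\frac1{\tau+1}\binom{2\tau}{\tau}=4^{\tau-O(\log\tau)}$ denote the Catalan numbers.

*Theorem 3 (Lower bounds):* Let $\mathbb K=\mathbb R$ and $d=1$, and let all terms with nonnegative lag, other than $(1,0)$, be admissible.

(a) For all $m\ge2$, $\tau\ge1$ and every multiple $N$ of $\tau$, there is a record from rest whose sparsest exact models have $\tau$ parameters and number exactly

$$\frac{m-1}{m\tau+m-1}\binom{m\tau+m-1}{\tau}. \tag{8}$$

For $m=2$ this number is $C_\tau$, and the record is generated by a stable system.

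(b) Let $m=2$ and $N=\infty$. For every $\nu\ge1$, there is a record from rest of a stable system of order at most $\nu$ that has, for every $\tau>2\nu$, at least $C_\nu^{\lfloor(\tau-1)/\nu\rfloor-2}$ irredundant models with $\tau$ parameters.

The number (8) grows with base $m^m/(m-1)^{m-1}>e(m-1)$. The best base in Th. 1 therefore lies between $e(m-1)$ and $4m-2$, and between $4$ and $5.83$ for $m=2$. Part (b) with $\nu=\lceil\sqrt\tau\rceil$ gives $4^{\tau-o(\tau)}$ irredundant models, so the lower bound $4$ holds for infinite records too.

The initial rest cannot simply be dropped. Consider the free response $y(k)=\sum_{l=1}^\tau\lambda_l^k$, $k\in\mathbb Z$, with distinct $\lambda_l\in(0,1)$. Take $u=0$ and $N\ge\tau$, and use the true past samples in $\Psi$. Any $\tau$ columns of the generalized Vandermonde matrix $[\lambda_l^{-j}]_{l,j}$ are independent. Hence every choice of $\tau$ output lags supports a sparsest model, and there are $\binom{n_a}\tau$ of them.

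### D. Consequences

*Corollary 1 (Transfer functions):* Let $G=B_0/A_0\ne0$, where $A_0,B_0$ have degree at most $\nu$ and $A_0(0)=1$. Among the representations $G=B/A$ with $A(0)=1$, of arbitrary degree, fewer than $\gamma_2^\tau$ are irredundant with $\tau$ parameters. They can be listed in $O(\tau^2\gamma_2^\tau(\nu+\tau))$ operations.

*Corollary 2 (Corrupted equations):* Write (1), for a finite record from rest with $Y\neq0$, as $Y=\Psi\theta$. Let $s$ be the minimum of $\|\theta\|_{\ell_0}+\|Y-\Psi\theta\|_{\ell_0}$. There are fewer than $(5+2\sqrt6)^s$ minimizers, and they can be listed in $O(s^2(5+2\sqrt6)^sN)$ operations.

*Corollary 3 (Convolutional codes):* Let a nonzero convolutional code of fixed length $m$, over any field, be given by a full-row-rank polynomial parity-check matrix of degree at most $\nu$ without zero columns. Up to shifts and scalar multiples, it has at most $\gamma_m^w/w$ codewords of weight $w$ with minimal support. Its free distance $w_0$ can be computed in $O(w_0^2\gamma_m^{w_0}(\nu+w_0))$ operations.

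## IV. Comparison to other results

### A. Subset selection and sparse polynomials

Exhaustive selection of $\tau$ regressors from $n$ tests $\binom n\tau$ supports. Th. 2 removes the dependence on $n$ for exact fits from rest. The relaxations in [1], [3] are cheaper for large $\tau$ and tolerate noise, but their guarantees need conditions on $\Psi$. Kelner et al. [4] obtain fixed-parameter algorithms for Gaussian designs whose covariance has few outlying eigenvalues. No spectral or distributional hypothesis is used here.

Giesbrecht, Roche and Tilak [5] compute $t$-term multiples of a single polynomial, with $t$ in the exponent of the degree. Their problem differs from Cor. 1, which counts the terms of two simultaneous multiples. Kaltofen and Nehring [6] recover sparse, possibly unreduced, fractions from black-box evaluations. We know of no earlier bound on the number of irredundant representations that depends on $\tau$ alone.

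### B. Counting circuits

The closest counting result known to us is that of Dumer, Kovalev and Pryadko [7]. For binary codes with parity checks of weight at most $\ell$, at most $(\ell-1)^{w-1}$ irreducible codewords of weight $w$ pass through a coordinate. In (1), the check weight corresponds to the number of nonzero samples, which can be $2N$. Th. 1 replaces sparsity of the checks by time invariance.

Minimal codewords of convolutional codes are studied in [8]. The recent free-distance algorithms of [9] search a state diagram, whose size is exponential in the degree of the code. The cost in Cor. 3 is linear in $\nu$ and exponential only in the distance. For regular matroids on $n$ elements, recent work bounds by $n^{O(\alpha)}$ the number of circuits within a factor $\alpha$ of the smallest size [10], [11]. Our matrices need not be regular, and our bound does not involve $n$.

### C. Origin of the techniques

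Counting clusters through disjoint percolation events is the classical argument for lattice animals [12]. We combine it with the inequality of Harris [13]. Random selection of columns also underlies information-set decoding [14] and the random deletion method of [10]. Aligning two relations at their first discrepancy is the basic step of the Berlekamp–Massey algorithm [15], and agglomerative grouping of regressors appears in [16].

The construction for Th. 3 is in the spirit of the superregular matrices of [17], and for $m=2$ its bases are those of the Catalan matroid [18]. The new ingredient is the combination of the onset count with the correlation inequality, which gives a bound uniform in the data.

## V. Example

Consider the stable system

$$A_0=1+\tfrac12q^{-1},\qquad B_0=q^{-1}+\tfrac13q^{-2},$$

with $n_a\ge2$ and $n_b\ge3$. Its three parameters have $\ell_1$ norm $11/6$. Multiplication by $1-\frac13q^{-1}$ gives

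$$A=1+\tfrac16q^{-1}-\tfrac16q^{-2},\qquad B=q^{-1}-\tfrac19q^{-3},$$

with four parameters and $\ell_1$ norm $13/9$. Hence unweighted $\ell_1$ minimization misses the three-parameter model on every noise-free record from rest, whatever the input.

Now apply the input $u=(1,\frac12,0,\dots)$, which gives $y=(0,1,\frac13,0,\dots)$. Up to shifts, the only cluster with two terms is $\{y,q^{-1}u\}$, with onsets at times $2$ and $3$. Its shift $\{q^{-1}y,q^{-2}u\}$ has onsets at times $3$ and $4$. The procedure merges them at time $3$, and the union is the circuit

$$y+\tfrac12q^{-1}y-q^{-1}u-\tfrac13q^{-2}u=0.$$

The lists built up to this point are the same for all $n_a$ and $n_b$.

## VI. Conclusions

For records from rest, the largest possible number of irredundant $\tau$-term ARX models that fit exactly is $2^{\Theta(\tau)}$, however large the orders are. The same holds for the number of sparsest models, and all of them can be found with a number of operations linear in the record length. We have not closed the gap between the bases $4$ and $3+2\sqrt2$. In particular, we do not know whether $C_\tau$ is the exact maximum.

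## VII. Appendix

### A. Proof of Lemma 1

Let $\theta$ be irredundant. If $\mathrm{Sup}(\theta)$ were dependent, adding a suitable multiple of a vanishing combination would shrink the support. So it is independent. Up to scale, (2) is then the only relation on $\mathrm{Sup}(\theta)\cup\{(1,0)\}$. All its coefficients are nonzero, so this set is a circuit, and it determines $\theta$.

Conversely, a circuit carries a relation whose coefficients are all nonzero. If it contains $(1,0)$ and otherwise lies in $\mathcal R$, solving for $f_1$ gives an exact model. This model is irredundant because proper subsets of a circuit are independent. ∎

### B. Proof of Lemma 2(a)

Let $T$ be a circuit. Start from its partition into single terms, and merge two parts whenever their sets $V$ intersect. This ends with clusters $S_1,\dots,S_r$ whose sets $V(S_a)$ are pairwise disjoint.

Suppose that $r\ge2$. Split the relation on $T$ as $g=g_1+\dots+g_r$, where $g_a$ uses the terms of $S_a$. Each $g_a$ is a nontrivial combination over a proper subset of $T$, so it has an onset at a time at most $N$. These onsets are distinct, so the earliest of them is the onset of $g$. This contradicts the vanishing of $g$ up to time $N$. Hence $r=1$. ∎

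### C. Proof of Lemma 2(b)

Fix $0<p<1/m$. Let $\omega\subset\mathbb I_m\times\mathbb Z$ contain each term independently with probability $p$.

*Step 1: every slot $v$ satisfies*

$$P\big(v\in V(\omega)\big)\le mp. \tag{9}$$

Let $\omega_{[a,b]}$ be the set of selected terms with lag in $[a,b]$. Fix a component $\rho$ and put

$$\alpha_\ell=P\big((k,\rho)\in V(\omega_{[k-\ell,k+\ell]})\big).$$

By shift invariance, $\alpha_\ell$ does not depend on $k$. For $1\le k\le R$, the set $\omega_{[k-\ell,k+\ell]}$ lies in $\omega_{[1-\ell,R+\ell]}$. Monotonicity and (6) give

$$R\,\alpha_\ell\le\mathbb E\,|V(\omega_{[1-\ell,R+\ell]})|\le(R+2\ell)\,mp.$$

Letting $R\to\infty$ yields $\alpha_\ell\le mp$. Only finite combinations occur in (5), so $\alpha_\ell$ increases to $P((k,\rho)\in V(\omega))$ as $\ell\to\infty$. This proves (9).

*Step 2: the probability of isolation.* For a finite set $S$ of terms, define

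$$G_S=\{V(\omega\setminus S)\cap V(S)=\emptyset\},\qquad E_S=G_S\cap\{S\subset\omega\}.$$

The event $G_S$ depends only on terms outside $S$, so $P(E_S)=p^{|S|}P(G_S)$. Each term of $S$ has its own onset in $V(S)$. Therefore

$$\{V(\omega)\cap V(S)=\emptyset\}=G_S\cap\{\omega\cap S=\emptyset\}. \tag{10}$$

Harris' inequality [12], [13] states that, under a countable product of Bernoulli measures, the intersection of finitely many decreasing events has probability at least the product of their probabilities. The events $\{v\notin V(\omega)\}$ are decreasing. By (10), (9) and (6),

$$(1-p)^{|S|}P(G_S)\ge\prod_{v\in V(S)}P\big(v\notin V(\omega)\big)\ge(1-mp)^{|S|}.$$

Consequently,

$$P(E_S)\ge x^{|S|},\qquad x=\frac{p(1-mp)}{1-p}. \tag{11}$$

*Step 3: disjointness.* Suppose that $V(X)\cap V(X')=\emptyset$. We claim that every cluster contained in $X\cup X'$ lies in $X$ or in $X'$. This is clear for a single term. For a cluster formed from $S_1$ and $S_2$, each part lies on one side by induction. If they lay on opposite sides, their common onset would belong to $V(X)\cap V(X')$. This proves the claim.

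Now let $S$ and $S'$ be clusters containing $c$, and suppose that $E_S$ and $E_{S'}$ both occur. Apply the claim to $S'$, with $X=S$ and $X'=\omega\setminus S$. Since $c\in S\cap S'$, we get $S'\subset S$. By symmetry, $S=S'$.

The events $E_S$ for clusters $S\ni c$ are thus disjoint, and each implies $c\in\omega$. With (11),

$$\sum_{S\ni c}x^{|S|}\le p. \tag{12}$$

*Step 4: choice of $p$.* Take $p=1-\beta$. Since $m=1/(1-\beta^2)$, we have $mp=1/(1+\beta)<1$. Then $x=(1-\beta)/(1+\beta)=1/\gamma_m$ and $p/x=1+\beta$. Dividing (12) by $x$ completes the proof. ∎

### D. Proof of Theorem 1

By Lemmas 1 and 2(a), distinct irredundant models give distinct clusters containing $(1,0)$, of size $\|\theta\|_{\ell_0}+1$. Each has at least two terms, because $f_1$ does not vanish on the record. The cluster $\{(1,0)\}$ contributes $1$ to the sum in Lemma 2(b). Subtracting it gives (4). ∎

### E. Proof of Theorem 2

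Every cluster with $s\ge2$ terms is a union of shifts of two smaller listed clusters that share an onset. By induction, Steps 1 and 2 produce exactly $\mathcal L_s$. A circuit as in Lemma 1 is a cluster with smallest lag zero, so Step 3 finds it.

To bound the lists, mark one term of a member of $\mathcal L_s$ and shift that term to lag zero. This maps the marked members injectively to pairs $(i,S)$, where $S$ is a cluster of size $s$ containing $(i,0)$. By Lemma 2(b) and the identity $\gamma_m=m(1+\beta)^2$,

$$s\,|\mathcal L_s|\le m(1+\beta)\gamma_m^{s-1}\le\gamma_m^s. \tag{13}$$

By (6) and (13), Step 1 generates at most

$$\sum_{s_1+s_2=s}s_1|\mathcal L_{s_1}|\cdot s_2|\mathcal L_{s_2}|\le s\gamma_m^s$$

candidates. Each is a list of $s$ terms, so normalizing and sorting them costs $O(s^3\gamma_m^s)$.

A term with lag $j$ is supported in the time window $[j+1,j+L]$. A common onset of two clusters lies in a window of each. By induction, the windows of a cluster with $s$ terms form an interval of at most $sL$ time instants. Computing $V$ and testing for a circuit are therefore eliminations on $s$ vectors of length at most $sdL$. They cost $O(s^3dL)$ per cluster, and $O(s^2\gamma_m^sdL)$ for all of $\mathcal L_s$. Summing over $s\le\tau+1$ gives (7). ∎

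### F. Proof of Theorem 3

Fix an integer $\nu\ge0$ and a transcendental $\epsilon\in(0,\frac12)$. Put $h_t=\epsilon^{t^2}$ for $0\le t<m(\nu+1)$ and $h_t=0$ otherwise. Define $f_i(k)=h_{mk-i}$.

Number the term $(i,j)$ by $c=mj+i-1$, so that the target is $c=0$. Then $\psi_c(k)=h_{mk-1-c}$, and

$$\psi_c(k)\ne0\iff1\le k-\lfloor c/m\rfloor\le\nu+1. \tag{14}$$

Consider a square matrix $[\psi_{c_b}(k_a)]_{a,b}$ with increasing $k_a$ and $c_b$. *If its diagonal has no zero entry, it is nonsingular.* Indeed, each nonzero term of its determinant is $\pm\epsilon^{e(\pi)}$ for a permutation $\pi$, where

$$e(\pi)=\sum_a(mk_a-1-c_{\pi(a)})^2.$$

By the strict rearrangement inequality, the identity is the unique minimizer of $e$. The determinant is thus a nonzero integer polynomial evaluated at $\epsilon$.

For $m=2$, the record is generated by $B_0/A_0$, where $A_0=\sum_jh_{2j}q^{-j}$ and $B_0=\sum_jh_{2j+1}q^{-j}$. This system is stable because $\sum_{j\ge1}h_{2j}<1=h_0$.

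*Part (a).* First take $N=\tau$ and $\nu=\tau-1$. Let an exact model have support $c_1<\dots<c_\sigma$, and put $c_0=0$. Let $b\ge1$ be the first index for which $b>\sigma$ or $c_b\ge mb$.

Suppose that $b\le\tau$. At times $1,\dots,b$, all terms $c_a$ with $a\ge b$ vanish. On these times, the terms $c_0,\dots,c_{b-1}$ form a matrix with nonzero diagonal, by (14). They are therefore independent, which contradicts (2). Hence $\sigma\ge\tau$ and

$$1\le c_1<\dots<c_\tau,\qquad c_a<ma\quad(1\le a\le\tau). \tag{15}$$

Conversely, terms satisfying (15) form a $\tau\times\tau$ matrix with nonzero diagonal. They support a unique exact model, and by the preceding paragraph it uses all of them. The sparsest models thus correspond to the sequences (15).

To count these sequences, form a word of length $m\tau+m-1$ with the letter $m-1$ at the positions $c_a$ and $-1$ elsewhere. Its sum is $-(m-1)$. Condition (15) says that the partial sums first reach this value at the last letter. By the cycle lemma [19], exactly $m-1$ of the cyclic rotations of any such word have this property. This gives (8).

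For $N=g\tau$, insert $g-1$ zeros after every sample. The equations at times congruent to $1$ modulo $g$ reproduce the original problem and involve only lags divisible by $g$. The other equations have zero target and involve only the other lags. The sparsest models are therefore unchanged, apart from multiplication of their lags by $g$. Replacing $q^{-1}$ by $q^{-g}$ preserves stability.

*Part (b).* Let $m=2$. Consider $0=c_0<c_1<\dots<c_\tau$, with lags $j_a=\lfloor c_a/2\rfloor$ satisfying

$$1\le a-j_a\le\nu\quad(1\le a<\tau),\qquad j_\tau=\tau-\nu-1. \tag{16}$$

These $\tau+1$ signals are supported on the times $1,\dots,\tau$, so they are dependent. After any one is deleted, each remaining $c_a$ meets the diagonal at time $a+1$ if it precedes the deleted term, and at time $a$ otherwise. By (14) and (16), the diagonal has no zero entry. The terms therefore form a circuit.

Put $t=\lfloor(\tau-1)/\nu\rfloor-2\ge0$. For each $b=0,\dots,t-1$, choose any of the $C_\nu$ sequences $1\le c'_1<\dots<c'_\nu$ with $c'_l<2l$, and set

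$$c_{b\nu+l}=2b\nu+c'_l,\qquad 1\le l\le\nu.$$

For $a>t\nu$, set

$$c_a=\min\{2a-1,\ a+\tau-2\nu-1\}.$$

Since $t\nu+1\le\tau-2\nu$, we have $c_{t\nu+1}=2t\nu+1$, and the whole sequence is strictly increasing. It satisfies $2a-2\nu\le c_a\le2a-1$ for $1\le a<\tau$, and $c_\tau=2\tau-2\nu-1$. Hence (16) holds. This gives $C_\nu^t$ distinct circuits, and Lemma 1 completes the proof. ∎

### G. Proofs of the corollaries

Let $\delta$ be the unit pulse at time $1$.

For Cor. 1, take $y=B_0\delta$, $u=A_0\delta$, $N=\infty$ and $L=\nu+1$. Then $Ay=Bu$ is equivalent to $AB_0=BA_0$, and Th. 1 and 2 apply.

For Cor. 2, add the signal $f_3=\delta$, with admissible lags $0,\dots,N-1$. The exact models of the enlarged regression are the pairs $(\theta,Y-\Psi\theta)$, and the minimizers are its sparsest models. Apply Th. 1 and 2 with $\gamma_3=5+2\sqrt6$, noting that $s\le N$.

For Cor. 3, let $f_i$ be the coefficient sequence of the $i$-th column of the parity-check matrix, starting at time $1$. Then $d\le m$, and we take $L=\nu+1$ and $N=\infty$. Up to shifts, the minimal supports of codewords are the circuits, and each determines its codeword up to a scalar. Lemma 2(a) and (13) give the count. The free distance is the first $s$ for which $\mathcal L_s$ contains a dependent set, and the cost follows as in the proof of Th. 2. ∎
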